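# The Gradient Complexity of Causal Sinkhorn Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient computations are needed to train a nonconvex decision rule in Causal Sinkhorn distributionally robust optimization (Causal-SDRO). Zhang and Wang (2026) reach an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-4})$ iterations and $\mathcal O(\varepsilon^{-5})$ samples and gradients. Their constants grow with the data size and with $\kappa=e^{B/\tau}$, where $B$ bounds the loss and $\tau$ is the entropic temperature. We first give an exact sampler for the causal worst-case distribution. We then use it to estimate gradient differences, with a variance controlled by the curvature of the objective. For $L$-Lipschitz, $S$-smooth losses, the resulting method needs $\mathcal O(\varepsilon^{-2})$ iterations and
$$\mathcal O\big(BL\sqrt{S(S+L^2/\tau)}\;\varepsilon^{-3}\big)$$
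gradient computations, with no exponential factor and no dependence on the data size. Finally, we prove a lower bound that matches this expression up to a universal constant. The method uses $\kappa\,\varepsilon^{-3}$ samples and loss evaluations, up to powers of $\log\kappa$, and we show that order $\kappa\,\varepsilon^{-3}$ evaluations are necessary.

## 1 Introduction

Contextual distributionally robust optimization (DRO) trains a rule that maps covariates to decisions and performs well under every distribution near the data. Zhang and Wang (2026) measure nearness by combining causal transport (Yang et al., 2026) with entropic regularization (Wang et al., 2025). The worst-case distributions of their model, Causal-SDRO, are continuous and respect the order in which information arrives.

Training this model requires minimizing two nested log-expectation-exponential functions, separated by an average over the data. Theorem 3 of Zhang and Wang (2026) finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-5})$ samples and gradients. Şen et al. (2026) have since obtained $\mathcal O(\varepsilon^{-4})$ for general nested expectations by multilevel Monte Carlo. Variance reduction is the known route from such rates to $\varepsilon^{-3}$ (Fang et al., 2018; Hu et al., 2024).

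The exponent of $\varepsilon$ is only part of the cost. These general analyses multiply the Lipschitz constants of the nested maps, which here are powers of $\kappa=e^{B/\tau}$. When the regularization is weak, this factor dominates. Moreover, the lower bounds of Arjevani et al. (2023) use noise that is controlled only in mean square, so they do not apply to uniformly Lipschitz and smooth losses. This raises the following question.

> *What is the complexity of Causal-SDRO as a joint function of the accuracy, the regularization, and the data size?*

We answer it up to a universal constant for gradient computations. For loss evaluations, with the constants of the loss fixed, we answer it up to powers of $\log\kappa$. The paper makes three contributions.

1. We sample the causal worst-case distribution exactly with $\mathcal O(\kappa(1+\log\kappa))$ expected loss evaluations, for any number of observations (Proposition 1).
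2. We give an algorithm that uses $\mathcal O(\varepsilon^{-2})$ iterations and $\mathcal O(\mathcal G)$ gradient computations, where
$$\mathcal G:=BL\sqrt{S(S+L^2/\tau)}\;\varepsilon^{-3}.$$
It uses $\mathcal O(\kappa(1+\log\kappa)\mathcal G)$ samples and loss evaluations (Theorem 1). The gradient count thus grows only like $\tau^{-1/2}$.
3. For small $\varepsilon$, we prove that every randomized algorithm with dimension-free cost needs $\Omega(\mathcal G)$ gradient computations and $\Omega(\kappa L^3\varepsilon^{-3})$ evaluations in total (Theorem 2). This holds even if it selects and revisits perturbations freely.

Section 2 fixes the model, and Section 3 constructs the estimators. Sections 4 and 5 present the upper and lower bounds, and Section 6 concludes. Appendix A discusses earlier work and the ideas we borrow. Appendix B contains all proofs.

*Notation.* We write $[K]=\{1,\dots,K\}$ and use Euclidean and operator norms. The symbols $\mathcal O$, $\Omega$, $C$ and $c$ stand for universal constants only, except in informal rates that display $\varepsilon$ alone. The projection onto a convex set $\Theta$ is $\Pi_\Theta$, and $N_\Theta(\theta)$ is its normal cone.

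## 2 The Model and Its Oracles

The data consist of covariates $\hat x_1,\dots,\hat x_M$ and, for each $m$, outcomes $\hat y_{m,1},\dots,\hat y_{m,n_m}$. Put $N=\sum_m n_m$ and $\hat p_m=n_m/N$. A decision rule $f_\theta$ incurs the loss $\ell_\theta(x,y)=\Psi(f_\theta(x),y)$.

Let $\lambda>0$ be the penalty coefficient, let $\epsilon>0$ be the entropic parameter, and set $\tau=\lambda\epsilon$. The perturbations $\xi_1\sim U_\epsilon$ and $\xi_2\sim W_\epsilon$ have Lebesgue densities proportional to $e^{-\|\xi\|^p/\epsilon}$. For a bounded measurable $g(x,y)$, define
$$Z^g_{m,i}(x)=\mathbb E_{\xi_2}\,e^{g(x,\hat y_{m,i}+\xi_2)/\tau},\qquad G^g_m(x)=\prod_{i=1}^{n_m}Z^g_{m,i}(x)^{1/n_m}.$$
The problem solved by Zhang and Wang (2026, Section 5) is
$$\min_{\theta\in\Theta}\ F(\theta):=\tau\sum_{m=1}^M\hat p_m\log\mathbb E_{\xi_1}G_m^{\ell_\theta}(\hat x_m+\xi_1).\tag{1}$$
We keep their conditions on the loss.

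**Assumption 1.** The set $\Theta$ is nonempty, closed and convex. The loss is measurable in $(x,y)$ and differentiable in $\theta$. For all $(x,y)$ and all $\theta,\theta'\in\Theta$,
$$0\le\ell_\theta\le B,\qquad\|\nabla\ell_\theta\|\le L,\qquad\|\nabla\ell_{\theta'}-\nabla\ell_\theta\|\le S\|\theta'-\theta\|.$$

Throughout, we normalize the constants so that
$$L^2\le SB.\tag{2}$$
This can always be arranged by enlarging $S$. When $\Theta=\mathbb R^{d_\theta}$, it holds automatically for the smallest valid $L$, as one sees by comparing the losses at $\theta\pm\nabla\ell_\theta/S$. We write
$$\kappa=e^{B/\tau},\qquad H=S+L^2/\tau\le S(1+\log\kappa),\qquad \mathcal G=BL\sqrt{SH}\,\varepsilon^{-3}.$$

**Definition 1 (Stationarity and Queries).** Let $\operatorname{res}(\theta)=\operatorname{dist}(0,\nabla F(\theta)+N_\Theta(\theta))$. A random $\hat\theta\in\Theta$ is *$\varepsilon$-stationary* if $\mathbb E\operatorname{res}(\hat\theta)^2\le\varepsilon^2$. A *value query* at $(\theta,x,y)$, with $\theta\in\Theta$, returns $\ell_\theta(x,y)$. A *gradient query* also returns $\nabla\ell_\theta(x,y)$. ◊

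At interior points, $\operatorname{res}(\theta)=\|\nabla F(\theta)\|$.

## 3 Unbiased Estimators for Causal-SDRO

Section 3.1 samples the worst-case distribution using value queries alone. Section 3.2 turns these samples into estimators of gradients and gradient differences.

### 3.1 Exact Sampling

**Definition 2 (Causal Gibbs Law).** For $g$ with values in $[0,B]$, let $P_g$ be the law of $(m,X,I,Y)$ generated as follows.

1. Draw $m$ with probability $\hat p_m$.
2. Draw $X$ from the law of $\hat x_m+\xi_1$, reweighted in proportion to $G^g_m$.
3. Draw $I$ uniformly from $[n_m]$, independently of $X$.
4. Draw $Y$ from the law of $\hat y_{m,I}+\xi_2$, reweighted in proportion to $e^{g(X,\cdot)/\tau}$. ◊

For $g=\ell_\theta$, the pair $(X,Y)$ has the worst-case distribution of Zhang and Wang (2026, Theorem 2). The difficult step is the second, whose weight is a geometric mean of unknown integrals. We handle it with coins. Given $(m,x)$, a flip of *coin $i$* draws a fresh $\xi_2$ and shows heads with probability
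$$\big(\kappa-e^{g(x,\hat y_{m,i}+\xi_2)/\tau}\big)/(\kappa-1).$$

**Algorithm 1 (Sampling $X$ given $m$).** Let $\rho=1-1/\kappa$.

1. Propose $x=\hat x_m+\xi_1$ with a fresh $\xi_1$.
2. Draw independent counts $A_l\sim\operatorname{Poisson}(\rho^l/l)$ for $l\ge1$.
3. In increasing order of $l$, run $A_l$ trials of length $l$. Each trial picks a fresh uniform $i\in[n_m]$ and flips coin $i$ exactly $l$ times.
4. As soon as a trial shows only heads, return to line 1. If no trial does, output $x$.

Since $\sum_l\rho^l/l=\log\kappa$, line 2 is a finite operation. One draws a $\operatorname{Poisson}(\log\kappa)$ number of independent lengths, with probabilities proportional to $\rho^l/l$.

**Proposition 1 (Exact Sampling).** *Algorithm 1 outputs a draw of $X$ given $m$ under $P_g$. In expectation it uses at most $\kappa$ proposals and $\kappa(1+\log\kappa)$ coin flips. Given $(m,X,I)$, a draw of $Y$ takes at most $\kappa$ expected samples and evaluations of $g$.*

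Appendix B.1 gives the proof. Running short trials first makes the expected cost of testing $x$ at most $\kappa(1+\log\kappa)$ times its acceptance probability. For this reason the two Gibbs layers together cost a single factor of $\kappa$.

### 3.2 Gradient Differences

The bounds in Assumption 1 allow us to differentiate (1) under the expectations, which gives
$$\nabla F(\theta)=\mathbb E_{P_{\ell_\theta}}\nabla\ell_\theta(X,Y).\tag{3}$$
One exact sample and one gradient query therefore yield an unbiased estimator of norm at most $L$.

For variance reduction we also need to estimate $\nabla F(\theta')-\nabla F(\theta)$. Put $\delta=\ell_{\theta'}-\ell_\theta$ and $a=\lceil L^2/(S\tau)\rceil$. Draw $s$ uniformly from $[0,1]$, and draw $(m,X,I,Y)$ from $P_{\ell_\theta+s\delta}$. Using fresh randomness and the conditional distributions of the same law, also draw:

- $Y'$ given $(m,X,I)$;
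- $X'$ given $m$;
- $Y_1,\dots,Y_a$ given $(m,X)$, and $Y'_1,\dots,Y'_a$ given $(m,X')$, each with its own uniform index.

With $\phi_s=(1-s)\nabla\ell_\theta+s\nabla\ell_{\theta'}$, set
$$\hat\Sigma=\delta(X,Y)-\delta(X,Y')+\frac1a\sum_{j=1}^a\big[\delta(X,Y_j)-\delta(X',Y_j')\big],$$
$$D(\theta,\theta')=\nabla\ell_{\theta'}(X,Y)-\nabla\ell_\theta(X,Y)+\tau^{-1}\hat\Sigma\,\phi_s(X,Y).\tag{4}$$

**Proposition 2 (Curvature Controls Variance).** *Under Assumption 1, $\nabla F$ is $H$-Lipschitz on $\Theta$. For all $\theta,\theta'\in\Theta$, we have $\mathbb E D(\theta,\theta')=\nabla F(\theta')-\nabla F(\theta)$ and*
$$\mathbb E\|D(\theta,\theta')\|^2\le4H\,R(\theta,\theta'),\tag{5}$$
*where $R(\theta,\theta')=\langle\nabla F(\theta')-\nabla F(\theta),\theta'-\theta\rangle+2S\|\theta'-\theta\|^2$. One copy of $D$ takes two gradient queries and $\mathcal O(\kappa(1+\log\kappa))$ expected samples and value queries.*

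Appendix B.2 gives the proof.

**Remark 1 (Role of Causality).** A causal adversary cannot reweight the index $I$. The variation of $\delta$ across indices therefore does not show up in the curvature of $F$, and $R$ does not control it. Averaging over $a$ indices suppresses this variation without further gradient queries. ♣

## 4 An Optimal Algorithm for Causal-SDRO

We insert the estimators (3) and (4) into a projected version of PAGE (Li et al., 2021).

**Algorithm 2.** Choose $\theta^0\in\Theta$, and let $v^0$ average $b_0$ independent copies of the estimator in (3) at $\theta^0$. For $k=0,\dots,K-1$:

1. Set $\theta^{k+1}=\Pi_\Theta(\theta^k-\eta v^k)$.
2. With probability $q$, *refresh*: let $v^{k+1}$ average $b_0$ fresh copies of the estimator in (3) at $\theta^{k+1}$.
3. Otherwise, let $v^{k+1}$ be $v^k$ plus the average of $b$ fresh copies of $D(\theta^k,\theta^{k+1})$.

Output a uniformly random one of $\theta^1,\dots,\theta^K$.

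**Theorem 1 (Upper Bound).** *Suppose Assumption 1 and (2) hold, and let $0<\varepsilon\le L\sqrt{S/H}$. Choose*
$$\eta=\frac1{4H},\quad K=\Big\lceil\frac{128HB}{\varepsilon^2}\Big\rceil,\quad b_0=\Big\lceil\frac{128L^2}{\varepsilon^2}\Big\rceil,\quad b=\Big\lceil\frac{48L}{\varepsilon}\sqrt{\frac SH}\Big\rceil,\quad q=\frac{16S}{Hb}.$$
*Then Algorithm 2 returns an $\varepsilon$-stationary point after $K$ iterations. In expectation it uses*

1. *$\mathcal O(\mathcal G)$ gradient queries;*
2. *$\mathcal O(\kappa(1+\log\kappa)\,\mathcal G)$ value queries and samples from $U_\epsilon$ and $W_\epsilon$.*

*These bounds do not depend on $M$, $N$, or any dimension.*

Appendix B.3 gives the proof.

**Remark 2 (Comparison with Earlier Guarantees).** Zhang and Wang (2026) assume that the unprojected iterates stay in $\Theta$. Under the same assumption, our proof gives $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$, which is their criterion. Also, the usual variance-reduction analysis would use only $\mathbb E\|D\|^2=\mathcal O(H^2\|\theta'-\theta\|^2)$ and give $BLH\varepsilon^{-3}$. Inequality (5) saves the further factor $\sqrt{H/S}$ that is needed for optimality. ♣

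## 5 Lower Bounds for Causal-SDRO

We now allow any randomized algorithm that chooses its queries $(\theta,x,y)$ adaptively. It knows the data, the kernels, $\Theta$, and the constants $B,L,S$.

**Theorem 2 (Lower Bounds).** *There is a universal $c>0$ with the following property. Fix $p\ge1$ and positive $\lambda,\epsilon,B,L,S$ satisfying (2). Let $\mu=\min\{\tau,L^2/S\}$ and $0<\varepsilon\le cL(\mu/B)^{17}$.*

*Suppose an algorithm returns an $\varepsilon$-stationary point on every instance satisfying Assumption 1, in every dimension. Suppose that on each instance it makes, in expectation, at most $Q_{\rm grad}$ gradient queries and at most $Q_{\rm all}<\infty$ queries in total. Then*

1. *$Q_{\rm grad}\ge c\,\mathcal G$;*
2. *$Q_{\rm all}\ge c\,\kappa L^3\varepsilon^{-3}$.*

*Both bounds hold already when $M=N=2$ and $\Theta$ is a product of Euclidean balls.*

Appendix B.4 gives the proof. The exponent 17 is not optimized. The uniform bound $Q_{\rm all}<\infty$ rules out replacing gradients by a dimension-dependent number of finite differences.

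The hard instance is a chain of stages, each of which requires finding order $L^2/\varepsilon^2$ hidden directions. A soft binary search tree concentrates the worst-case distribution on the perturbations that carry the current stage. With $S$-smooth losses, this distribution can move to new perturbations within a parameter distance of order $\sqrt{\tau/S}$. This accounts for the factor $\tau^{-1/2}$.

**Corollary 1 (Complexity of Causal-SDRO).** *For $\varepsilon$ as in Theorem 2, the dimension-free gradient complexity of (1) is $\mathcal G$, up to universal constants. The total query complexity lies between $c\,\kappa L^3\varepsilon^{-3}$ and $C\kappa(1+\log\kappa)^{3/2}BLS\,\varepsilon^{-3}$.*

This follows from the two theorems and the inequalities $H/S\le1+\log\kappa\le2B/\mu$. In particular, when $L^2=SB$, the gradient complexity has order exactly $\sqrt{1+\log\kappa}\,(L/\varepsilon)^3$.

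## 6 Conclusion

The exponential cost of Causal-SDRO comes from locating the worst-case distribution. Loss values suffice for that task, and the optimal number of gradient computations is $BL\sqrt{S(S+L^2/\tau)}\,\varepsilon^{-3}$. Two questions remain open. Our bounds on the total number of queries differ by a factor of order at most $(SB/L^2)(1+\log\kappa)^{3/2}$. Our lower bounds also use a bounded parameter set, and we do not prove them for $\Theta=\mathbb R^{d_\theta}$.

# Appendix

## A Related Literature

*On nested and entropic objectives.* The closest results are Theorem 3 of Zhang and Wang (2026) and Theorem 4.11 of Şen et al. (2026). The latter authors also note that variance reduction can improve the rate for unbiased gradient oracles to $\varepsilon^{-3}$. For a single entropic layer, Qi et al. (2021) apply variance reduction to nonconvex losses, and Wei et al. (2026) study exponential constants for convex losses. Xu and Zhu (2025) and Wang (2025) train Sinkhorn DRO with approximate samples from the worst-case distribution.

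*On exact sampling.* Asi et al. (2021) obtain softmax gradients by rejection sampling. Algorithm 1 uses a Bernoulli factory (Keane and O'Brien, 1994) based on Poisson thinning, as in Beskos et al. (2006). Factories for a fractional power of one coin are known (Mendo, 2019), and Ortega et al. (2015) use them within Gibbs rejection samplers. Proposition 1 adds a cost bound for geometric means that is proportional to the acceptance probability and uniform in the number of coins.

*On variance reduction.* Recursive gradient estimators are due to Nguyen et al. (2017). Estimating a gradient difference at a random interpolation point, with a score-function correction, follows Shen et al. (2019). The cancellation in Appendix B.3 adapts the analysis of weakly convex finite sums by Condat and Richtárik (2025). Proposition 2 supplies the inequality that this analysis needs, although (1) is not given as such a sum.

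*On lower bounds.* We use hidden random directions (Woodworth and Srebro, 2016), a chain potential (Carmon et al., 2020), and noise that slows progress along the chain (Arjevani et al., 2023). The search tree that steers the Gibbs weights is the additional ingredient that yields the dependence on $\tau$.

## B Omitted Proofs

### B.1 Proof of Proposition 1 in Section 3.1

Fix $(m,x)$ and write $G=G^g_m(x)\in[1,\kappa]$. The heads probability $c_i$ of coin $i$ satisfies $1-\rho c_i=Z^g_{m,i}(x)/\kappa$.

Imagine running all trials without stopping. By Poisson thinning, the numbers of all-heads trials of each length $l$ are independent Poisson variables with means
$$\mu_l=\frac{\rho^l}{l}\cdot\frac1{n_m}\sum_ic_i^l\le\frac{\rho^l}l.$$
Hence $x$ is accepted with probability
$$\exp\Big(-\sum_l\mu_l\Big)=\exp\Big(\frac1{n_m}\sum_i\log(1-\rho c_i)\Big)=\frac G\kappa.$$
This proves exactness.

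Let $\sigma_l=1+\rho+\dots+\rho^{l-1}$. The power series of $\exp(\sum_{j<l}z^j/j)$ has nonnegative coefficients and agrees with $1/(1-z)$ through degree $l-1$. Thus $\exp(\sum_{j<l}\rho^j/j)\ge\sigma_l$. The probability that no trial shorter than $l$ rejects is therefore
$$\frac G\kappa\exp\Big(\sum_{j\ge l}\mu_j\Big)\le G\exp\Big(-\sum_{j<l}\frac{\rho^j}j\Big)\le\frac G{\sigma_l}.$$
This event is independent of $A_l$, and $\mathbb E[lA_l]=\rho^l$. For $l\ge2$ we have $\rho^l/\sigma_l\le(\sigma_l-\sigma_{l-1})/\sigma_l\le\log(\sigma_l/\sigma_{l-1})$. Since $\sigma_1=1$ and $\sigma_l\to\kappa$, the expected number of flips spent on $x$ is at most
$$G\sum_{l\ge1}\rho^l/\sigma_l\le G(1+\log\kappa).$$

Put $\bar G=\mathbb EG^g_m(\hat x_m+\xi_1)\ge1$. The expected number of proposals is $\kappa/\bar G\le\kappa$. By Wald's identity, the expected total number of flips is at most $(\kappa/\bar G)\cdot\bar G(1+\log\kappa)$.

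To draw $Y$, propose $y=\hat y_{m,I}+\xi_2$ and accept it with probability $e^{g(X,y)/\tau}/\kappa\ge1/\kappa$. ∎

### B.2 Proof of Proposition 2 in Section 3.2

Write $w=\theta'-\theta$ and $R=R(\theta,\theta')$, and let $\mathbb E_s$ denote expectation under $P_{\ell_\theta+s\delta}$. Note that $|\delta|\le L\|w\|$ and $\|\phi_s\|\le L$.

**Step 1. The score.** The density of $P_g$ with respect to $P_0$ is
$$\frac{G^g_m(X)}{\mathbb E_{\xi_1}G^g_m(\hat x_m+\xi_1)}\cdot\frac{e^{g(X,Y)/\tau}}{Z^g_{m,I}(X)}.$$
For $g=\ell_\theta+s\delta$, its logarithmic derivative in $s$ is $\Sigma_s/\tau$, where
$$\Sigma_s=\big(\mathbb E_s[\delta\mid m,X]-\mathbb E_s[\delta\mid m]\big)+\big(\delta-\mathbb E_s[\delta\mid m,X,I]\big).$$
All terms are bounded. Hence, for every fixed bounded $\phi$,
$$\frac{d}{ds}\mathbb E_s\phi=\tau^{-1}\mathbb E_s[\phi\,\Sigma_s].\tag{6}$$
The two terms of $\Sigma_s$ are martingale increments of $\delta$, so they are projections of $\delta$ onto orthogonal subspaces. Consequently,
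$$\mathbb E_s[\delta\Sigma_s]=\mathbb E_s\Sigma_s^2\le L^2\|w\|^2.\tag{7}$$

**Step 2. Unbiasedness and smoothness.** By (3), (6) and the product rule,
$$\nabla F(\theta')-\nabla F(\theta)=\mathbb E_1\phi_1-\mathbb E_0\phi_0=\int_0^1\mathbb E_s\big[\nabla\ell_{\theta'}-\nabla\ell_\theta+\tau^{-1}\phi_s\Sigma_s\big]ds.$$
By (7), this vector has norm at most $H\|w\|$. Since $\mathbb E[\hat\Sigma\mid s,m,X,I,Y]=\Sigma_s$, it also equals $\mathbb ED$.

**Step 3. Second moment.** Smoothness of the loss gives
$$\langle\nabla\ell_\theta,w\rangle-\tfrac S2\|w\|^2\le\delta\le\langle\nabla\ell_{\theta'},w\rangle+\tfrac S2\|w\|^2.$$
Combining this with (3), (6) and (7), we get
$$0\le\int_0^1\mathbb E_s\Sigma_s^2\,ds=\tau(\mathbb E_1\delta-\mathbb E_0\delta)\le\tau(R-S\|w\|^2).\tag{8}$$

Fix $s$. The term $\delta(X,Y)-\delta(X,Y')$ has mean zero given all the other draws, so it is orthogonal to the rest of $\hat\Sigma$. Its second moment is $2\mathbb E_s\operatorname{Var}_s(\delta\mid m,X,I)$. The rest of $\hat\Sigma$ is a difference of two variables that are i.i.d. given $m$. Its second moment is
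$$2\,\mathbb E_s\operatorname{Var}_s\big(\mathbb E_s[\delta\mid m,X]\,\big|\,m\big)+\frac2a\,\mathbb E_s\operatorname{Var}_s(\delta\mid m,X).$$
Thus $\mathbb E[\hat\Sigma^2\mid s]\le2\mathbb E_s\Sigma_s^2+2L^2\|w\|^2/a$. Since $L^2/a\le S\tau$, inequality (8) yields $\mathbb E\hat\Sigma^2\le2\tau R$. It also yields $S\|w\|^2\le R$. Therefore
$$\mathbb E\|D\|^2\le2S^2\|w\|^2+\frac{2L^2}{\tau^2}\cdot2\tau R\le4HR.$$

Finally, $D$ uses two covariate draws and $2a+2$ outcome draws, and $a\le1+\log\kappa$ by (2). The function $\ell_\theta+s\delta$ has values in $[0,B]$ and takes two value queries to evaluate. Proposition 1 now gives the stated cost. ∎

### B.3 Proof of Theorem 1 in Section 4

Define
$$u_k=\frac{\theta^k-\Pi_\Theta(\theta^k-\eta v^k)}\eta,\qquad e_k=v^k-\nabla F(\theta^k),\qquad\Delta_k=\nabla F(\theta^{k+1})-\nabla F(\theta^k).$$
Put $R_k=R(\theta^k,\theta^{k+1})$ and $\sigma^2=L^2/b_0$. Then $\|\Delta_k\|\le\|u_k\|/4$. The parameters satisfy $48\le b\le b_0$ and $qb=64S\eta$, so $q\le1/3$. Let $\mathbb E_k$ denote expectation given the history through $v^k$.

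**Step 1. Descent.** The projection gives $\langle v^k,u_k\rangle\ge\|u_k\|^2$. By $H$-smoothness and Young's inequality,
$$F(\theta^{k+1})\le F(\theta^k)-\tfrac{3\eta}8\|u_k\|^2+\tfrac\eta2\|e_k\|^2.\tag{9}$$

**Step 2. Cancelling the curvature.** Since $\Pi_\Theta$ is nonexpansive,
$$\|u_{k+1}\|\le\|u_k+v^{k+1}-v^k\|.\tag{10}$$
Let $w_k=\|e_k\|^2+\|u_k\|^2/b$.

First condition on there being no refresh. Proposition 2 gives $\mathbb E\|D\|^2\le R_k/\eta$. The definition of $R_k$ gives $2\langle u_k,\Delta_k\rangle=4S\eta\|u_k\|^2-2R_k/\eta$. Hence
$$\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2+\frac{R_k}{\eta b},\qquad\mathbb E_k\|u_{k+1}\|^2\le(1+4S\eta)\|u_k\|^2-\frac{R_k}\eta.$$
The terms in $R_k$ cancel, leaving $\mathbb E_kw_{k+1}\le w_k+4S\eta\|u_k\|^2/b$.

Next condition on a refresh. Then $e_{k+1}$ has mean zero and second moment at most $\sigma^2$. By (10),
$$\mathbb E_k\|u_{k+1}\|^2\le\|u_k+\Delta_k-e_k\|^2+\sigma^2\le4\|u_k\|^2+2\|e_k\|^2+\sigma^2.$$
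In this case $\mathbb E_kw_{k+1}\le w_k+3\|u_k\|^2/b-\|e_k\|^2/2+2\sigma^2$.

Averaging the two cases gives
$$\mathbb E_kw_{k+1}\le w_k+\frac{4S\eta+3q}b\|u_k\|^2-\frac q2\|e_k\|^2+2q\sigma^2.\tag{11}$$

**Step 3. Telescoping.** Let $V_k=F(\theta^k)+(2\eta/q)w_k\ge0$ and $E_k=\frac18\|u_k\|^2+\frac12\|e_k\|^2$. Since $8S\eta/(qb)=1/8$ and $6/b\le1/8$, inequalities (9) and (11) imply
$$\mathbb E_kV_{k+1}\le V_k-\eta E_k+4\eta\sigma^2.$$
We have $\|u_0\|\le\|v^0\|\le L$, so $\mathbb Ew_0\le2L^2/b$. Also $2\eta/q=b/(32S)$. By (2), $\mathbb EV_0\le B+L^2/(16S)\le17B/16$. Summing over $k$ gives
$$\frac1K\sum_{k<K}\mathbb EE_k\le\frac{17HB}{4K}+4\sigma^2\le\frac{33}{512}\varepsilon^2.$$

The projection also gives $u_k-v^k\in N_\Theta(\theta^{k+1})$. By Cauchy–Schwarz,
$$\operatorname{res}(\theta^{k+1})^2\le\|\nabla F(\theta^{k+1})+u_k-v^k\|^2\le\big(\tfrac54\|u_k\|+\|e_k\|\big)^2\le\tfrac{29}2E_k.$$
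As $\frac{29}2\cdot\frac{33}{512}<1$, the output is $\varepsilon$-stationary. If the projection is inactive, then $u_k=v^k$ and the same bound holds for $\|\nabla F(\theta^{k+1})\|^2$.

**Step 4. Cost.** We have $b_0\le K$ and
$$qb_0\le\frac{16\cdot129\,SL^2}{H\varepsilon^2b}\le\frac{2064}{48^2}\,b\le b.$$
The expected number of gradient queries is therefore at most $b_0+K(qb_0+2b)\le4Kb=\mathcal O(\mathcal G)$. The same quantity bounds the expected number of estimators drawn. Propositions 1 and 2 give the remaining costs. ∎

### B.4 Proof of Theorem 2 in Section 5

Notation introduced here is local to this subsection. It suffices to build instances that satisfy Assumption 1 with constants $(B,CL,CS)$. Indeed, running the construction with $(B,L/C,S/C)$ preserves (2) and changes $\mu$ and $\mathcal G$ only by constant factors.

**Step 1. Parameters and coordinates.** Set
$$\nu=\frac B\mu\ge1,\qquad\gamma=150\varepsilon,\qquad n=\Big\lfloor\frac{L^2}{\gamma^2}\Big\rfloor,\qquad r_0=\frac\mu L,\qquad\Gamma=\max\{1,\lfloor\kappa/e\rfloor\}.$$
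Then $\Gamma\ge\kappa/(2e)$ and $\tau\log\Gamma\le B-\mu$. For small $c$ we also have $\gamma\le L\nu^{-17}/6$.

We build one family of instances for each assertion.

- **Family I:** $r=\sqrt{\mu/S}$, and $J$ is the largest power of two not exceeding $L^2/(S\mu)$.
- **Family II:** $r=B/L$ and $J=1$.

By (2) and $\log\kappa\le\kappa/e$, both families satisfy
$$r_0\le r\le\nu r_0,\qquad\frac1{r\sqrt J}\le\frac{2S}L,\qquad J\le\min\{\Gamma,\nu\}.\tag{12}$$

Let $C_0=\sum_{h\ge1}2^{-h/2}(h+2)^2$, and let $A$ be a universal constant fixed in Step 5. Let $T$ be the largest power of two with $2(6+3A)C_0\gamma rT\le B$. Since $B/(\gamma r)\ge L/\gamma$, for small $c$ we have
$$T\ge2J,\qquad \frac{B}{C\gamma r}\le T\le\frac{\nu L}\gamma.\tag{13}$$

Take the complete binary tree with leaves $1,\dots,T$. For $t\in[T-1]$, *switch $t$* is the lowest common ancestor of leaves $t$ and $t+1$. If it has $2^h$ leaves below it, put
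$$\delta_t=(h+2)^{-2},\qquad r_t=2^{h/2}r/\delta_t.$$
There are $T2^{-h}$ such switches. Hence
$$\sum_tr_t\le C_0rT,\qquad r\le r_t\le CrT^{2/3}.\tag{14}$$

The index set $\mathcal K$ consists of the switches and the *pairs* $(t,j)\in[T]\times[n]$. Put $r_{t,j}=r_0/\sqrt n$. For a large dimension $d$, let
$$\Theta=\prod_{k\in\mathcal K}\{\theta_k\in\mathbb R^d:\|\theta_k\|\le3r_k\}.$$
Draw independent uniform unit vectors $e_k\in\mathbb R^d$. Define $u_k=\langle e_k,\theta_k\rangle$ and $s_k=u_k/r_k\in[-3,3]$. All losses will be smooth functions of $u$, and we take derivatives in $u$. The linear map $\theta\mapsto u$ has norm one, so derivative bounds transfer to $\theta$.

**Step 2. A soft search tree.** Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. A random walk descends from the root and turns right at switch $t$ with probability $\delta_t+(1-2\delta_t)\psi(s_t)$.

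Let $\omega$ be the probability that the walk visits a given vertex with $2^h$ leaves below it. Then $\log\omega$ is a sum of univariate terms, one for each strict ancestor. The term of switch $t$ has first derivative at most $C/(\delta_tr_t)$ and second derivative at most $C/(\delta_tr_t)^2$ in absolute value. Summing a geometric series gives
$$\|\nabla\omega\|\le C2^{-h/2}\omega/r,\qquad\|\nabla^2\omega\|\le C2^{-h}\omega/r^2.\tag{15}$$

Let $\omega_t$ be the probability of reaching leaf $t$. Let $\bar\omega_t\ge\omega_t$ be the probability of entering the subtree with $J$ leaves that contains leaf $t$. Define the *gate* $\chi_t=\psi(6\bar\omega_t-2)$. It vanishes with all its derivatives when $\bar\omega_t\le1/2$, and it equals $1$ when $\bar\omega_t\ge2/3$. By (12) and (15),
$$\|\nabla\chi_t\|\le\frac C{r\sqrt J}\le\frac{CS}L,\qquad\|\nabla^2\chi_t\|\le\frac C{r^2J}\le\frac{CS^2}{L^2}.\tag{16}$$

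**Step 3. Cell losses.** There is a *cell* $(i,j)\in[\Gamma]\times[n]$ of weight $1/(2\Gamma n)$ for each $i$ and $j$, and a cell $0$ of weight $1/2$. We write $\operatorname{avg}$ for the weighted average over cells.

Pair $(t,j)$ is stored in cell $(\pi(t,j),j)$. In Family I, $\pi(t,j)\in[J]$ is the residue of $t$ modulo $J$. In Family II, the $\pi(t,j)$ are i.i.d. uniform on $[\Gamma]$ and independent of the $e_k$.

Let $\mathcal T_{i,j}=\{t:\pi(t,j)=i\}$. Its elements lie in distinct subtrees with $J$ leaves. So at any point, at most one $t\in\mathcal T_{i,j}$ has $\bar\omega_t>1/2$. In Family II this holds among all $t\in[T]$, and we put $\bar\chi=\sum_t\chi_t\in[0,1]$.

Define base losses by
$$\begin{aligned}\text{I:}\quad&\beta_{i,j}=\tau\log\Big(1+(\Gamma-1)\sum_{t\in\mathcal T_{i,j}}\omega_t\Big),&&\beta_0=0;\\ \text{II:}\quad&\beta_{i,j}=\tau(\log\Gamma)\sum_{t\in\mathcal T_{i,j}}\chi_t,&&\beta_0=\tau\log\big(2-\Gamma^{\bar\chi-1}\big).\end{aligned}$$
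In both families they have the following properties.

- **(a)** Each $\beta$ has values in $[0,\tau\log\Gamma]$ and depends only on $\psi(s_1),\dots,\psi(s_{T-1})$.
- **(b)** The average $\operatorname{avg}e^{\beta/\tau}$ is the constant $\bar Z=\frac32-\frac1{2\Gamma}$.
- **(c)** If $\omega_t\ge2/3$, then $\chi_t=1$ and $e^{\beta_{\pi(t,j),j}/\tau}\ge2\Gamma/3$ for all $j$.
- **(d)** $\|\nabla\beta\|\le CL$ and $\|\nabla^2\beta\|\le CS$.

Properties (a) and (c) follow from the definitions and $2-1/\Gamma\le\Gamma$. For (b), note that for each $j$ the sum $\sum_ie^{\beta_{i,j}/\tau}$ equals $2\Gamma-1$ in Family I and $\Gamma-1+\Gamma^{\bar\chi}$ in Family II.

Consider (d) in Family I. If $J=1$, the base losses are constant. If $J>1$, then $\mu=\tau$, and (15) gives the bounds $C\tau/r\le CL$ and $C\tau/r^2=CS$.

In Family II, (16) bounds the first two derivatives of $\beta_{i,j}$ by $CB/r=CL$ and $CB/r^2\le CS$. For $\beta_0$ we use $(\psi')^2\le C(1-\psi)$, which holds because $1-\psi$ is nonnegative with bounded second derivative. It gives $\|\nabla\bar\chi\|^2\le C(1-\bar\chi)/r^2$. The function $\varphi=\Gamma^{\bar\chi-1}\le1$ satisfies $\varphi(1-\bar\chi)\log\Gamma\le1$. Therefore
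$$\|\nabla\varphi\|\le C(\log\Gamma)/r,\qquad\|\nabla\varphi\|^2+\|\nabla^2\varphi\|\le C(\log\Gamma)/r^2.$$
Since $\tau\log\Gamma\le B$, this proves (d) for $\beta_0$.

Now put $\zeta_{i,j}=\sum_{t\in\mathcal T_{i,j}}\chi_ts_{t,j}\in[-3,3]$ and $\zeta_0=0$. The loss of a cell is
$$\Lambda=\beta+\gamma r_0(3-\zeta).$$
It lies in $[0,B]$ because $6\gamma r_0\le\mu$. Using (16), $\gamma\sqrt n\le L$ and $r_0\le L/S$, we find
$$\gamma r_0\|\nabla\zeta\|\le\gamma\sqrt n+\frac{C\gamma r_0S}L\le CL,\qquad\gamma r_0\|\nabla^2\zeta\|\le\frac{C\gamma\sqrt n\,S}L+\frac{C\gamma r_0S^2}{L^2}\le CS.$$
Every cell loss thus satisfies the required bounds.

**Step 4. The chain loss and the instance.** Let $z_t=\frac1n\sum_j\psi(s_{t,j})$ and $s_0=2$. Define
$$V=\sum_{t=1}^{T-1}r_t\Big[\psi(s_{t-1})\psi(4z_t)(s_t+3)+As_t\psi(2s_t)\Big],\qquad\Lambda_*=B-2\gamma V.$$
Every partial derivative of $V$ is nonnegative on the domain. By (14) and the choice of $T$, we have $\Lambda_*\in[0,B]$.

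Each bracket has gradient at most $C/r_0$ and Hessian at most $C/r_0^2$ in norm. Brackets whose indices have the same parity involve disjoint variables. Hence, by (12) and (14),
$$\|\nabla V\|+r_0\|\nabla^2V\|\le\frac C{r_0}\Big(\sum_tr_t^2\Big)^{1/2}\le C\nu T^{5/6}.$$
By (13), $\gamma\nu T^{5/6}\le L\nu^{11/6}(\gamma/L)^{1/6}\le L/\nu$. Since $L/(\nu r_0)=L^2/B\le S$, we obtain $\|\nabla\Lambda_*\|\le CL$ and $\|\nabla^2\Lambda_*\|\le CS$.

To realize these losses in (1), take scalar $x$, $y$ and $z\in[0,B]$, with $\Psi(z,y)=z$. Use two covariates $-\bar x$ and $\bar x$, each with one observation, and let $\varpi=\Pr(\xi_1>\bar x)$.

Partition $(-\infty,0]$ into intervals, one for each cell. Choose them so that $-\bar x+\xi_1$ falls in each cell $(i,j)$ with probability $1/(2\Gamma n)$, and in cell $0$ with probability $1/2-\varpi$. Let $f_\theta(x)$ be the loss of the cell containing $x$ when $x\le0$, and let it be $\Lambda_*$ when $x>0$. This instance satisfies Assumption 1 with constants $(B,CL,CS)$.

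Put $\alpha=\gamma r_0/\tau\le1/6$. If $\varpi$ were zero, the objective would be
$$F^0=\text{const}-\gamma V+\frac\tau2\log Z,\qquad Z=\operatorname{avg}e^{\beta/\tau-\alpha\zeta}\in\big[e^{-1/2},\tfrac32e^{1/2}\big].$$
Each covariate contributes to $\nabla F$ a ratio $\mathbb E[e^{\ell/\tau}\nabla\ell]/\mathbb E[e^{\ell/\tau}]$, whose denominator is at least one. Passing to $F^0$ changes the integrands only on an event of probability $\varpi$. Thus $\|\nabla F-\nabla F^0\|\le C\kappa L\varpi$. We choose $\bar x$ so large that this is at most $\varepsilon$.

**Step 5. Stationarity requires the last switch.** We claim that
$$s_{T-1}\le1\quad\Longrightarrow\quad\operatorname{res}(\theta)\ge2\varepsilon.\tag{17}$$

By (b), $Z=\bar Z+\operatorname{avg}[e^{\beta/\tau}(e^{-\alpha\zeta}-1)]$. For every switch $t$, property (d) and (16) then give
$$\frac\tau2\Big|\frac{\partial\log Z}{\partial u_t}\Big|\le C\tau\alpha\Big(\frac L\tau+\frac SL\Big)=C\gamma\Big(\frac\mu\tau+\frac{\mu S}{L^2}\Big)\le C_1\gamma.$$
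The constant $C_1$ does not depend on $A$ or $T$. We fix $A=C_1+1$ and write $g_k=\partial F^0/\partial u_k$.

Suppose first that some switch has $1<s_t<2$. Then $\partial V/\partial u_t\ge A$, so $g_t\le-\gamma$.

Otherwise $\psi'(s_t)=0$, and hence $\partial Z/\partial u_t=0$, for every switch. Descend the tree, turning right exactly at the switches whose value $s_t$ is at least $2$. The resulting leaf $t$ satisfies
$$\omega_t\ge\prod_{h\ge1}\big(1-(h+2)^{-2}\big)=\tfrac23.$$
The path to leaf $t$ turns right at switch $t-1$ and left at switch $t$, whenever these exist. Since $s_{T-1}\le1$, it follows that $t<T$, $\psi(s_{t-1})=1$ and $s_t\le1$.

If $z_t\ge1/2$, then $\partial V/\partial u_t\ge1$, so again $g_t\le-\gamma$. If $z_t<1/2$, then at least $n/2$ indices $j$ have $s_{t,j}<2$. For each of them, evaluating $\beta$ and $\zeta$ in cell $(\pi(t,j),j)$ and using (c),
$$g_{t,j}\le-\frac{\gamma}{4\sqrt n}\cdot\frac{e^{\beta/\tau-\alpha\zeta}}{\Gamma Z}\le-\frac\gamma{9e\sqrt n}\le-\frac\gamma{25\sqrt n}.$$

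In every case, the indices with $g_k\le0$ and $s_k\le2$ satisfy $\sum g_k^2\ge\gamma^2/1250$. For such an index, a nonzero normal vector of its ball has the form $w\theta_k/r_k$, with $w>0$ and $\|\theta_k\|=3r_k$. Moreover,
$$\|g_ke_k+w\theta_k/r_k\|^2\ge g_k^2-4|g_k|w+9w^2\ge\tfrac59g_k^2.$$
The residual of $F^0$ is therefore at least $\gamma/50=3\varepsilon$. Together with $\|\nabla F-\nabla F^0\|\le\varepsilon$, this proves (17).

**Step 6. Directions stay hidden.** Treat the output as a final value query. A gradient query *reveals* index $k$ if the queried loss has a nonzero partial derivative in $u_k$. A query is *regular* if $|s_k|\le1/2$ for every index not revealed earlier.

Fix $k$ and an integer $Q<d$. Condition on the algorithm's random seed, on $\pi$, and on all directions other than $e_k$. Until $k$ is revealed, the run depends on $e_k$ only through its inner products with the $k$-th blocks of past query points.

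Let $w_1,w_2,\dots$ be the Gram–Schmidt vectors of these blocks. Set $w_l=0$ if the $l$-th block adds no new direction, or if before query $l$ the index has been revealed or the run has ended. Then $w_l$ is determined by the products $\langle e_k,w_j\rangle$ with $j<l$. Given these products, the component of $e_k$ orthogonal to $w_1,\dots,w_{l-1}$ is rotation invariant, by induction on $l$. Hence $\mathbb E\langle e_k,w_l\rangle^2\le1/(d-Q)$ for $l\le Q$.

Since $\|\theta_k\|\le3r_k$, index $k$ can make one of the first $Q$ queries irregular only if $\sum_{l\le Q}\langle e_k,w_l\rangle^2>1/36$. By Markov's inequality and a union bound, one of these queries is irregular with probability at most $36|\mathcal K|Q/(d-Q)$.

Take $Q=\lceil8(Q_{\rm all}+1)\rceil$, and take $d$ so large that this probability is at most $1/8$. By Markov's inequality, the run exceeds $Q$ queries with probability at most $1/8$. Likewise, $\operatorname{res}(\hat\theta)\ge2\varepsilon$ with probability at most $1/4$. So the event
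$$\mathcal E=\{\text{all queries are regular and }\operatorname{res}(\hat\theta)<2\varepsilon\}$$
has probability at least $1/2$.

**Step 7. Counting queries.** A regular gradient query can reveal new indices only in the following ways.

- In cell $0$, it reveals none.
- In cell $(i,j)$, it reveals no new switch. It reveals at most one pair, namely $(t,j)$ with $t\in\mathcal T_{i,j}$ and $\chi_t>0$.
- At $x>0$, it reveals no new pair. For an unrevealed switch, $\partial V/\partial u_t=\psi(s_{t-1})\psi(4z_t)$. This is nonzero only if more than $n/4$ pairs $(t,j)$ are already revealed and, when $t>1$, switch $t-1$ is already revealed.

On $\mathcal E$, implication (17) shows that switch $T-1$ has been revealed. By backward induction on $t$, more than $n(T-1)/4$ pairs have then been revealed. Each was revealed by a separate gradient query, made in the cell storing it at a point where its gate is positive.

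In Family I, this and (13) give
$$Q_{\rm grad}\ge\frac{n(T-1)}8\ge\frac{BL^2\sqrt{S/\mu}}{C\varepsilon^3}.$$
Since $L^2/\mu=\max\{S,L^2/\tau\}\ge H/2$, the first assertion follows.

In Family II, condition on the seed and on all directions. Call a query in cell $(i,j)$, made at a point where $\chi_t>0$, a *guess* that $\pi(t,j)=i$. At most one gate is positive at any point, so each query is at most one guess. The answer to a guess depends on $\pi$ only through whether the guess is correct. All other answers do not depend on $\pi$.

Consider a pair that has not yet been guessed correctly. For $l\le\Gamma/2$, its $l$-th distinct guess succeeds with conditional probability $1/(\Gamma-l+1)\le2/\Gamma$. Such guesses therefore find at most $2Q_{\rm all}/\Gamma$ pairs in expectation. The expected number of pairs that receive more than $\Gamma/2$ guesses is also at most $2Q_{\rm all}/\Gamma$.

On $\mathcal E$, more than $n(T-1)/4$ pairs are guessed correctly. Hence $4Q_{\rm all}/\Gamma\ge n(T-1)/8$. Using (13) with $r=B/L$, we conclude that
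$$Q_{\rm all}\ge\frac{\Gamma n(T-1)}{32}\ge\frac{\kappa L^3}{C\varepsilon^3}.$$
This proves the second assertion. ∎
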